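# FINDING THE NUMBER OF CLUSTERS IN A WEIGHTED GRAPH STREAM: A NEARLY-TIGHT LOWER BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The eigen-gap heuristic takes the number of clusters in a graph to be the number $k$ of normalised adjacency eigenvalues above a gap. Fast methods compute $k$ by sparsification and stochastic trace estimation. This paper determines how far they can be improved for a weighted $n$-vertex graph given as a stream of polynomially many weight updates. For every $k$ between a large constant and a small constant fraction of $n$, we prove that finding $k$ with $p$ passes and $s$ bits of memory requires $ps=\Omega(nk)$. This holds for any constant ratio between the eigenvalues on the two sides of the gap, with an additive gap of order $1/\sqrt{n\log n}$. We also determine, up to poly-logarithmic factors, the worst-case dependence on the additive gap and, separately, on the permitted error.

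## 1 INTRODUCTION

Spectral clustering partitions a graph $G$ using the top $k$ eigenvectors of its normalised adjacency matrix $N_G$. The parameter $k$ is commonly chosen by the eigen-gap heuristic, which looks for an index at which $\lambda_k(N_G)$ is well separated from $\lambda_{k+1}(N_G)$ (von Luxburg, 2007). The eigenvectors consist of $nk$ numbers, whereas $k$ is a single integer, so one may hope that it is much cheaper to find.

Anonymous (n.d.) proposes a nearly-linear time algorithm for this task on well-clustered graphs. It samples $\widetilde O(n)$ edges[^1] and applies Hutchinson's trace estimator to a polynomial of the sampled matrix. That work remarks that its counting step only needs a constant *ratio* between the $k$th and $(k+1)$th eigenvalues. This raises the question of whether such a ratio in the input graph is enough for some algorithm of the same kind, one that scans the graph a few times and remembers $\widetilde O(n)$ bits. We show that it is not, and determine the cost of counting:

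**Theorem 1** (Informal Statement of Theorems 7 and 16). *Fix any constant $\beta\ge2$. Consider weighted graphs in which every eigenvalue of $N_G$ other than $1$ lies in $[\gamma,2\gamma]$ or in $[-\gamma/\beta,\gamma/\beta]$, and let $k$ be the number of eigenvalues that are at least $\gamma$. Suppose a randomised algorithm makes $p$ passes over a polynomial-length stream of weight updates and stores $s$ bits. For a large constant $C$, the following hold.*

1. *Let $C\le k\le n/C$ and $1\le t\le\sqrt k$. For some $\gamma=\Theta\big(1/\sqrt{n(t^2+\log n)}\big)$, finding $k$ with error less than $t/2$ requires $ps=\Omega(nk/t^2)$, even on connected graphs. Hutchinson's estimator achieves $ps=\widetilde O(nk/t^2)$.*
2. *Let $b\ge C\log n$ divide $n$. For some $\gamma=\Theta(1/\sqrt{b\log n})$, finding $k$ exactly requires $ps=\Omega\big(n/(\gamma^2\log n)\big)$, on graphs with $n/b$ components and $k=\Theta(n)$. Sparsification achieves $p=1$ and $s=\widetilde O(n/\gamma^2)$.*

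Thus an algorithm with few passes needs about as much memory to find $k$ as to write down the whole spectral embedding. With $\widetilde O(n)$ memory it needs $\widetilde\Omega(k)$ passes. The bounds are unconditional. Up to a factor of $\log n$, they also hold for the number of adaptive linear queries to real edge weights. They are not lower bounds on running time with unrestricted memory and access to the graph.

[^1]: The notations $\widetilde O(\cdot)$ and $\widetilde\Omega(\cdot)$ suppress powers of $\log n$. Hidden constants may depend on $\beta$.

**Related Work.** The closest result is by Swartworth & Woodruff (2023), who show that $\Omega(k)$ matrix-vector products are needed to distinguish Wishart matrices of ranks $k$ and $k+2$. Our instances are noisy versions of theirs. The noise is essential, since for exactly low-rank matrices $\widetilde O(k^2)$ bits and one pass suffice (Clarkson & Woodruff, 2009). Over a fixed finite field the communication complexity of rank is likewise of order $k^2$ (Sherstov & Storozhenko, 2024). For counting eigenvalues above a threshold, Zhang et al. (2015) prove a quadratic deterministic communication bound and an $\Omega(n)$ randomised one. Shen et al. (2026) prove an $\Omega(n)$ space-time bound for telling one cluster from two by random walks. To our knowledge, no bound of order $nk$ was known for randomised multi-pass algorithms, or for general adaptive linear queries.

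Low-rank matrices with Gaussian noise also underlie lower bounds for non-adaptive norm estimation (Li & Woodruff, 2016) and for the number of rounds in matrix recovery (Kacham & Woodruff, 2023). Our treatment of streams is in the spirit of the reductions from streaming algorithms to linear sketches (Li et al., 2014; Ai et al., 2016; Jiang et al., 2026). In particular, we split the input randomly among many players as Hosseini et al. (2019) do. Our comparison of three consecutive ranks adapts a Cauchy–Schwarz argument of Ginibre (1967) from statistical mechanics. Conditioning a Wishart matrix on a subspace is used for lower bounds by Braverman et al. (2020).

## 2 PRELIMINARIES

### 2.1 NOTATION

A graph $G$ has $n$ vertices, non-negative edge weights and no isolated vertex. It has no self-loops unless stated otherwise. With adjacency matrix $A_G$ and degree matrix $D_G$, let $N_G\triangleq D_G^{-1/2}A_GD_G^{-1/2}$. Eigenvalues are listed in non-increasing order. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm.

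**Definition 2** (Gapped graph). *Let $\beta\ge2$ and $0<\gamma\le1/8$. A graph $G$ is $(\gamma,\beta)$-gapped if the spectrum of $N_G$ lies in $[-\gamma/\beta,\gamma/\beta]\cup[\gamma,2\gamma]\cup\{1\}$. We write $k(G)$ for the number of eigenvalues that are at least $\gamma$. An algorithm counts to accuracy $t$ if, with probability at least $2/3$, its output differs from $k(G)$ by less than $t/2$.*

Accuracy $1$ means exact counting. Algorithms know $\gamma$ and $\beta$, and have free random bits and unlimited computation. We consider two ways of accessing $G$.

- A *streaming algorithm* reads a sequence of at most $n^{16}$ updates, each adding an integer to the weight of one edge. All weights start at $0$ and remain in $[0,n^{16}]$.
- A *linear query algorithm* adaptively asks for the exact values of linear functions of the weights, which may be real. Edge, degree and cut queries are linear queries, and a product $A_Gx$ consists of $n$ of them.

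Let $\mathbb S^b$ be the space of symmetric $b\times b$ matrices with $\langle Y,Y'\rangle\triangleq\mathrm{tr}(YY')$. A linear map $\mathcal M:\mathbb S^b\to\mathbb R^d$ has the form $\mathcal MY=(\langle M_a,Y\rangle)_{a\le d}$ with $M_a\in\mathbb S^b$. Its adjoint is $\mathcal M^*z=\sum_az_aM_a$, and $\|\mathcal M\|_F^2=\sum_a\|M_a\|_F^2$.

### 2.2 GAUSSIAN AND WISHART MATRICES

We use the following known results.

**Lemma 3** (Ledoux, 2001; Davidson & Szarek, 2001; Rudelson & Vershynin, 2013).

1. *Let $x$ be a standard Gaussian vector. If $f$ is $1$-Lipschitz, then $\mathbb P(f(x)>\mathbb Ef(x)+r)\le e^{-r^2/2}$. If $\mathbb P(x\in S)\ge1/2$, then $\mathbb P(\mathrm{dist}(x,S)>r)\le e^{-r^2/2}$.*
2. *For $i\le b$, the singular values of a standard Gaussian $b\times i$ matrix lie within $\sqrt i+r$ of $\sqrt b$ with probability at least $1-2e^{-r^2/2}$. A symmetric $b\times b$ matrix with zero diagonal and independent standard Gaussian entries above it has norm at most $3\sqrt b$ with probability at least $1-2e^{-b/4}$.*
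3. *There is an absolute constant $c_0>0$ such that $\mathbb P(x^\top Px\le r/2)\le2e^{-c_0r}$ for a uniform sign vector $x$ and any orthogonal projection $P$ of rank $r$.*

**Lemma 4** (Brascamp & Lieb, 1976). *A distribution with density proportional to $\exp(-\|x\|^2/4-V(x))$, where $V$ is convex, has covariance at most $2I$.*

**Lemma 5** (Theorem 1.2 and (1.10), Bandeira et al., 2023). *Let $\mathcal M:\mathbb S^b\to\mathbb R^d$ be linear, $v\triangleq\|\sum_aM_a^2\|^{1/2}$, and $\xi\sim\mathcal N(0,I_d)$. Then $\mathbb E\|\mathcal M^*\xi\|\le2v+O\big(\sqrt{v\|\mathcal M\|}\,\log^{3/4}b\big)$, with an absolute hidden constant.*

The Wishart distribution $\mathcal W(b,i)$ is the law of $XX^\top$ for a standard Gaussian $b\times i$ matrix $X$. The next lemma is its classical Schur complement decomposition.

**Lemma 6.** *Let $4\le j\le b$, and let $Q\subseteq\mathbb R^b$ be a subspace of dimension $q$ with $1\le q\le j/2$. There are distributions $\mathcal L_{j-1},\mathcal L_j,\mathcal L_{j+1}$ on positive semi-definite matrices such that:*

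1. *if $H^\circ\sim\mathcal L_i$ and $x_1,x_2,\ldots$ are standard Gaussian vectors in $Q^\perp$, all independent, then $H^\circ+\sum_{a=1}^{i-q}x_ax_a^\top\sim\mathcal W(b,i)$;*
2. *$\mathcal L_{j\pm1}$ have densities $m_\pm$ with respect to $\mathcal L_j$, and $m_-m_+\ge1/2$.*

*Proof.* Rotate so that $Q$ is spanned by the first $q$ coordinates, and split the rows of $X$ accordingly into $X_1$ and $X_2$. Let $Y=X_1X_1^\top$, $P=X_1^\top Y^{-1}X_1$ and $Z=X_2X_1^\top Y^{-1/2}$, and set
$$H^\circ\triangleq XPX^\top=\begin{pmatrix}Y^{1/2}\\Z\end{pmatrix}\begin{pmatrix}Y^{1/2}\\Z\end{pmatrix}^{\!\top}.$$
The only non-zero block of $XX^\top-H^\circ$ is $X_2(I-P)X_2^\top$. Given $X_1$, this block has law $\mathcal W(b-q,i-q)$ and is independent of $Z$, which is standard Gaussian. This proves the first statement.

It also shows that $\mathcal L_i$ depends on $i$ only through the law of $Y\sim\mathcal W(q,i)$. Up to factors independent of $i$, the density of $Y$ is $\det(Y/2)^{i/2}\big/\prod_{a=0}^{q-1}\Gamma\big(\frac{i-a}2\big)$. With $r(u)\triangleq\Gamma\big(\frac{u+1}2\big)/\Gamma\big(\frac u2\big)$, we get
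$$m_-m_+=\prod_{a=0}^{q-1}\frac{r(j-a-1)}{r(j-a)}=\frac{r(j-q)}{r(j)}.$$
Since $r$ is increasing and $r(u)r(u+1)=u/2$, we have $(u-1)/2\le r(u)^2\le u/2$. Hence $m_-m_+\ge\sqrt{(j-q-1)/j}\ge1/2$. $\square$

## 3 LOWER BOUND

This section proves both lower bounds of Theorem 1. They are special cases of one statement about graphs with $L$ components of $b$ vertices each.

**Theorem 7** (Formal Statement of the Lower Bounds in Theorem 1). *For every $\beta\ge2$ there is a constant $C$ with the following property. Let $L,b,j,t$ be positive integers, $n\triangleq Lb$ and $k\triangleq L(j+1)$. Assume that $C\le j\le b/C$ and $b\ge C\log n$, and that either $t=1$, or $L=1$ and $t\le\sqrt k$. Then there is $\gamma=\Theta\big(1/\sqrt{b(t^2+\log n)}\big)$ such that counting to accuracy $t$, on $(\gamma,\beta)$-gapped $n$-vertex graphs with $L$ components and $k(G)\in\{k-t,k,k+t\}$, requires*

1. *$ps=\Omega(bk/t^2)$ for streaming algorithms with $p$ passes and $s$ bits;*
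2. *$\Omega\big(bk/(t^2\log n)\big)$ queries for linear query algorithms.*

The first part of Theorem 1 is the case $L=1$. For $t=1$ the streaming bound reads $\Omega\big(k/(\gamma^2\log n)\big)$, and $j=\lfloor b/C\rfloor$ gives the second part.

**Remark 1.** *The main theorem of Anonymous (n.d.) assumes $k$ clusters of low conductance. Our graphs have $\lambda_k(N_G)\le2\gamma$ and do not meet this assumption, so Theorem 7 does not contradict that theorem. It limits any extension to general eigen-gaps: with $\widetilde O(n)$ memory and poly-logarithmically many passes, exact counting is possible for $\gamma\ge1/\mathrm{poly}\log n$ (Theorem 16), and in the worst case no further.*

Any single eigenvector above the gap is visible to the power method with $\widetilde O(n)$ memory, so we cannot argue that a rank-one change to a known graph goes unnoticed. Instead, we show that an algorithm that accepts the count $k$ cannot reliably reject both $k-t$ and $k+t$. The proof has three parts. Section 3.1 builds gapped graphs from noisy Wishart matrices. Section 3.2 shows that the acceptance probability of a non-adaptive test is almost log-convex in the rank, up to an exponentially small error. Section 3.3 shows that an adaptive algorithm behaves like a non-negative combination of such tests.

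Throughout the section we set
$$\kappa\triangleq(100\beta)^2,\qquad\eta\triangleq10^{-6},\qquad\epsilon\triangleq\frac{\eta}{10^4\kappa^2},\qquad K\triangleq10e^{16\kappa},\qquad\delta\triangleq\frac{K^{-t^2}}{100},$$
and take $C$ sufficiently large in terms of $\beta$. Note that $b\ge C^2$ and $t^2\le j+1$.

### 3.1 CONSTRUCTION OF $G$

Split the vertices into $L$ blocks of size $b$. Only the $d\triangleq L\binom b2$ pairs inside the blocks receive weight. For an integer $\tau$ with $|\tau|\le t$, define a distribution $\mathcal D_\tau$ on $h\in\mathbb R^d$ as follows. One uniformly random block receives a matrix from $\mathcal W(b,j+\tau)$, and every other block receives an independent matrix from $\mathcal W(b,j)$. Call these matrices $H_1,\ldots,H_L$. The vector $h$ lists their entries above the diagonal, multiplied by $\sqrt{\kappa/b}$. The edge weights are
$$w\triangleq\big\lfloor\sigma(\mu\mathbf 1+h+\zeta)\big\rfloor,\qquad\zeta\sim\mathcal N(0,I_d),\quad\sigma\triangleq d^3,\quad\mu\triangleq70\sqrt{\ln(n/\delta)}.\tag{1}$$
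Finally, let $\gamma\triangleq\frac34\cdot\frac{\sqrt{\kappa b}}{\mu(b-1)}$, which has the order stated in Theorem 7.

**Lemma 8.** *Let $h\sim\mathcal D_\tau$. With probability at least $1-\delta$, every $w'\in\mathbb R^d$ with $\|w'/\sigma-(\mu\mathbf 1+h+\zeta)\|_\infty\le1/b$ has all entries in $[0.9\sigma\mu,1.1\sigma\mu]$ and defines a $(\gamma,\beta)$-gapped graph $G$ with $k(G)=k+\tau$.*

We call such an outcome $(h,\zeta)$ *typical*. The conclusion applies in particular to $w'=w$.

*Proof.* Consider a block with matrix $H=XX^\top$, where $X$ has $i\le2b/C$ columns. Let $W$ be the symmetric matrix with zero diagonal formed by the block's coordinates of $\zeta$. By Lemma 3, the inequalities
$$\|W\|\le3\sqrt b,\qquad\|X^\top X-bI\|\le\frac b{50},\qquad\|X^\top\mathbf 1\|\le\frac b{50},\qquad\max_uH_{uu}\le\frac b\kappa$$
hold in all blocks except with probability $O(n)e^{-\Omega(b)}\le\delta/2$. Given row $u$ of $X$, the entry $H_{uv}$ with $v\ne u$ has law $\mathcal N(0,H_{uu})$. A union bound therefore gives $\|h\|_\infty,\|\zeta\|_\infty\le3\sqrt{\ln(n/\delta)}$, except with a further probability $\delta/2$. This proves the claim about the entries.

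The block's adjacency matrix divided by $\sigma$ equals $S+E$, where $S\triangleq\mu\mathbf 1\mathbf 1^\top+\sqrt{\kappa/b}\,H$. The matrix $E$ accounts for the missing diagonal of $S$, for $W$, and for the entrywise error. Hence
$$\|E\|\le\mu+\sqrt{b/\kappa}+3\sqrt b+1\le5\sqrt b=\frac{\sqrt{\kappa b}}{20\beta}.$$
The matrix $S$ is positive semi-definite of rank at most $i+1$, and interlacing gives $\lambda_2(S)\le1.02\sqrt{\kappa b}$. The Gram matrix of $[\mathbf 1,X]$ is at least $0.96\,bI$, and $S\succeq\sqrt{\kappa/b}\,(\mathbf 1\mathbf 1^\top+H)$, so $\lambda_{i+1}(S)\ge0.96\sqrt{\kappa b}$. Thus eigenvalues $2,\ldots,i+1$ of $S+E$ lie in $[0.9,1.1]\sqrt{\kappa b}$, and the later ones have absolute value at most $\sqrt{\kappa b}/(20\beta)$.

By Ostrowski's theorem (Horn & Johnson, 2013, Theorem 4.5.9), normalisation divides each eigenvalue by a number between the smallest and largest row sum of $S+E$. These sums lie in $[0.9,1.1]\mu(b-1)$. So the block has the eigenvalue $1$, exactly $i$ eigenvalues in $[\gamma,2\gamma]$, and all others in $[-\gamma/\beta,\gamma/\beta]$. $\square$

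### 3.2 THE ANALYSIS OF GAUSSIAN TESTS

**Definition 9** (Gaussian test). *A Gaussian test of size $r$ is a function $\phi(h)=\mathbb E\,g(Bh+\zeta)$, where $\zeta\sim\mathcal N(0,I_d)$, the function $g:\mathbb R^d\to[0,1]$ is measurable, and $B\in\mathbb R^{d\times d}$ satisfies $\|B\|\le1$ and $\|B\|_F^2\le r$.*

**Lemma 10.** *Let $\phi$ be a Gaussian test of size $\epsilon bjL/2$, and let $P(\tau)\triangleq\mathbb E_{h\sim\mathcal D_\tau}\phi(h)$. Then*
$$P(0)\le K^{t^2}\left(P(-t)+P(t)+e^{-\epsilon bjL/2}\right).$$

To prove Lemma 10, we first study a single block. In the next three lemmas we assume only that $C/2\le j\le2b/C$, and we fix a linear map $\mathcal M:\mathbb S^b\to\mathbb R^d$ with
$$\|\mathcal M\|^2\le\kappa/b\qquad\text{and}\qquad\|\mathcal M\|_F^2\le\eta j.\tag{2}$$

**Inserting two vectors.** The first lemma compares the effects of one and of two new rank-one terms on a Gaussian likelihood.

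**Lemma 11.** *Let $\Pi$ be an orthogonal projection, and let $x,x'$ be independent standard Gaussian vectors in its range. Let $R\in\mathbb S^b$ satisfy $\|\Pi R\Pi\|\le1/8$, and set $f(Y)\triangleq\exp(\langle R,Y\rangle-\|\mathcal MY\|^2)$. Then*
$$\mathbb Ef(xx^\top+x'x'^\top)\ge e^{-32\kappa}\big(\mathbb Ef(xx^\top)\big)^2.$$

*Proof.* We work in the range of $\Pi$ and replace $R$ by its compression to this space. Let $U(x)\triangleq\|\mathcal M(xx^\top)\|^2$. Let $\nu$ have density proportional to $\exp(-\|x\|^2/2+x^\top Rx-U(x))$, and let $S\triangleq\mathbb E_\nu xx^\top$. By Jensen's inequality,
$$\frac{\mathbb Ef(xx^\top+x'x'^\top)}{(\mathbb Ef(xx^\top))^2}=\mathbb E_{\nu\otimes\nu}\,e^{-2\langle\mathcal M(xx^\top),\mathcal M(x'x'^\top)\rangle}\ge e^{-2\|\mathcal MS\|^2}\ge e^{-2\kappa\|S\|^2}.$$
It remains to show that $S\preceq4I$, which we do by comparing $\nu$ with a log-concave distribution.

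Let $\rho\triangleq\frac1{16}\sqrt{b/\kappa}$ and
$$\widetilde U(x)\triangleq\max_{\|z\|\le\rho}\big(2\langle z,\mathcal M(xx^\top)\rangle-\|z\|^2\big).$$
Then $\widetilde U=U$ where $U\le\rho^2$, and $\rho^2\le\widetilde U\le U$ elsewhere. Define $\widetilde\nu$ like $\nu$, with $\widetilde U$ in place of $U$. Up to a constant, its negative log-density is
$$\frac{\|x\|^2}4+\max_{\|z\|\le\rho}\Big(x^\top\big(\tfrac14I-R+2\mathcal M^*z\big)x-\|z\|^2\Big).$$
Since $\|R\|\le1/8$ and $\|2\mathcal M^*z\|\le1/8$, this is $\|x\|^2/4$ plus a maximum of convex functions. As $\widetilde\nu$ is symmetric about the origin, Lemma 4 gives $\mathbb E_{\widetilde\nu}xx^\top\preceq2I$.

Let $\mathbb E_0$ denote expectation under $\mathcal N(0,\Sigma)$, where $\Sigma=(I-2R)^{-1}\preceq\frac43I$. By (2),
$$\mathbb E_0U=\|\mathcal M\Sigma\|^2+2\sum_a\mathrm{tr}(M_a\Sigma M_a\Sigma)\le2\kappa+4\eta j\le\rho^2.$$
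Hence $\mathbb E_0e^{-U}\ge e^{-\rho^2}$, and so $\mathbb E_0e^{-\widetilde U}\le\mathbb E_0e^{-U}+e^{-\rho^2}\le2\,\mathbb E_0e^{-U}$. Together with $e^{-U}\le e^{-\widetilde U}$, this gives $\nu\le2\widetilde\nu$ pointwise. Therefore $S\preceq4I$. $\square$

**Comparing three consecutive ranks.** In our application $R$ is the gradient of a log-likelihood, and its norm need not be small. We locate its large directions with the help of a second, independent observation, and remove them by Lemma 6. For $H\succeq0$, define
$$\Psi(H)\triangleq\Big(2\sum_a\mathrm{tr}(M_aHM_aH)+\frac\kappa b\|H\|_F^2\Big)^{1/2},\qquad\Psi_0\triangleq j\sqrt{\eta b/\kappa}.$$
Note that $0\preceq H'\preceq H$ implies $\Psi(H')\le\Psi(H)$.

**Lemma 12.** *Let $g:\mathbb R^d\to[0,1]$ be measurable, and let $P_i\triangleq\mathbb E\,g(\mathcal MH+\zeta)$ for independent $H\sim\mathcal W(b,i)$ and $\zeta\sim\mathcal N(0,I_d)$. Let $\mathcal E$ be the event that $\|\mathcal M^*\zeta\|_F^2\le\eta j$ and $\Psi(H)\le\Psi_0$. Then, for $H\sim\mathcal W(b,j)$,*
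$$\mathbb E\big[g(\mathcal MH+\zeta)\mathbf 1_{\mathcal E}\big]\le4e^{16\kappa}\sqrt{P_{j-1}P_{j+1}}.$$

*Proof.* Let $\xi$ be an independent copy of $\zeta$, and set $y=\mathcal MH+\zeta$ and $y'=\mathcal MH+\xi$. The density of $(y,y')$ given $H$ is
$$F(H)\triangleq(2\pi)^{-d}\exp\big(-\tfrac12\|y-\mathcal MH\|^2-\tfrac12\|y'-\mathcal MH\|^2\big).$$
With $R(H)\triangleq\mathcal M^*(y+y'-2\mathcal MH)$, it satisfies
$$F(H+Y)=F(H)\exp\big(\langle R(H),Y\rangle-\|\mathcal MY\|^2\big).\tag{3}$$

*Step 1: choosing a subspace.* Let $Q_0$ be spanned by the top $\lfloor j/4\rfloor$ eigenvectors of $\sum_aM_a^2$. Let $Q_1$ be spanned by the top $\lfloor j/4\rfloor$ eigenvectors of $\Delta^2$, where $\Delta\triangleq\mathcal M^*(y-y')$. The subspace $Q\triangleq Q_0+Q_1$ depends only on $(y,y')$ and has dimension $q\le j/2$. Let $\Pi$ and $\Pi_0$ project onto $Q^\perp$ and $Q_0^\perp$ respectively.

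For each fixed $Q$, Lemma 6 gives a joint law for a decomposition $H=H^\circ+\sum_{a=1}^{j-q}x_ax_a^\top$. After drawing $(H,\zeta,\xi)$, we draw this decomposition from its conditional law given $H$, for the subspace $Q$ just chosen. Let $x\triangleq x_{j-q}$ and $H^-\triangleq H-xx^\top$. Let $\mathcal G$ be the event that $\|\Pi R(H^-)\Pi\|\le1/8$.

*Step 2: the event $\mathcal G$ is likely.* Condition on any $(H,\zeta)\in\mathcal E$. We have
$$R(H^-)=\Delta+2\mathcal M^*\xi+2\mathcal M^*\mathcal M(xx^\top),$$
and we bound the three terms in turn.

First, $\|\Pi\Delta\Pi\|^2\le4\|\Delta\|_F^2/j$, and $\mathbb E\|\Delta\|_F^2=\|\mathcal M^*\zeta\|_F^2+\|\mathcal M\|_F^2\le2\eta j$. So $\mathbb E\|\Pi\Delta\Pi\|\le3\sqrt\eta$.

Second, $\sum_aM_a^2$ has trace at most $\eta j$, so $\sum_a(\Pi_0M_a\Pi_0)^2\preceq\Pi_0\big(\sum_aM_a^2\big)\Pi_0\preceq4\eta I$. Since $\Pi_0$ is deterministic, Lemma 5 gives
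$$\mathbb E\|\Pi(\mathcal M^*\xi)\Pi\|\le\mathbb E\|\Pi_0(\mathcal M^*\xi)\Pi_0\|\le4\sqrt\eta+O\big(b^{-1/4}\log^{3/4}b\big)\le5\sqrt\eta.$$

Third, let $X'=[x_1,\ldots,x_{j-q}]$ and $H'=X'X'^\top\preceq H$. Given $H^\circ$ and $H'$, the law of $X'$ is invariant under right multiplication by orthogonal matrices. So $x$ is distributed as $X'u$ for an independent uniform unit vector $u\in\mathbb R^{j-q}$. The formula for fourth moments on the sphere yields
$$\mathbb E\big[\|\mathcal M(xx^\top)\|^2\,\big|\,H^\circ,H',\xi\big]=\frac{2\sum_a\mathrm{tr}(M_aH'M_aH')+\|\mathcal MH'\|^2}{(j-q)(j-q+2)}\le\frac{4\Psi(H)^2}{j^2}\le\frac{4\eta b}\kappa.$$
Hence $\mathbb E\|\mathcal M^*\mathcal M(xx^\top)\|\le2\sqrt\eta$.

Altogether, $\mathbb E\|\Pi R(H^-)\Pi\|\le17\sqrt\eta<1/16$. By Markov's inequality, $\mathcal G$ has conditional probability at least $1/2$. As $y$ is determined by $(H,\zeta)$, we obtain
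$$\mathbb E[g(y)\mathbf 1_{\mathcal E}]\le2\,\mathbb E[g(y)\mathbf 1_{\mathcal G}].\tag{4}$$

*Step 3: comparing densities.* Fix $(y,y')$, and with it $Q$. Let $\mathbb E_Q$ denote expectation over independent $H^\circ\sim\mathcal L_j$ and standard Gaussian vectors $x_1,x_2,\ldots$ in $Q^\perp$. The event $\mathcal G$ now depends only on $H^-=H^\circ+\sum_{a<j-q}x_ax_a^\top$. Define $\Lambda\triangleq\mathbb E_Q[F(H^-+xx^\top)\mid H^-]/F(H^-)$.

Let $Z_\pm$ be the density of $(y,y')$ when the Wishart matrix has rank $j\pm1$. Let $Z_{\mathcal G}$ be its density for rank $j$, restricted to $\mathcal G$. By Lemma 6,
$$Z_-=\mathbb E_Q\big[m_-F(H^-)\big],\qquad Z_{\mathcal G}=\mathbb E_Q\big[\mathbf 1_{\mathcal G}F(H^-)\Lambda\big].$$
Writing $x'=x_{j-q+1}$, and applying (3) and Lemma 11 on $\mathcal G$, we also have
$$Z_+=\mathbb E_Q\big[m_+F(H^-+xx^\top+x'x'^\top)\big]\ge e^{-32\kappa}\,\mathbb E_Q\big[m_+\mathbf 1_{\mathcal G}F(H^-)\Lambda^2\big].$$
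Since $m_-m_+\ge1/2$, the Cauchy–Schwarz inequality gives $Z_{\mathcal G}\le2e^{16\kappa}\sqrt{Z_-Z_+}$. We multiply by $g(y)$, integrate over $(y,y')$, and apply Cauchy–Schwarz again. This gives $\mathbb E[g(y)\mathbf 1_{\mathcal G}]\le2e^{16\kappa}\sqrt{P_{j-1}P_{j+1}}$, and the lemma follows from (4). $\square$

**Upper bound on the exceptional probability.** We next show that $\Psi$ is small except with probability $e^{-\Omega(bj)}$. An exponent of this order is what allows a final bound of order $bj$ per block, even when $j$ is much smaller than $b$.

**Lemma 13.** *For $H\sim\mathcal W(b,j)$, it holds that $\mathbb P(\Psi(H)>\Psi_0)\le\exp\big(-\eta bj/(800\kappa^2)\big)$.*

*Proof.* For $X,X'\in\mathbb R^{b\times j}$, consider the bilinear map
$$\mathcal T(X,X')\triangleq\Big(\big(\sqrt2\,X^\top M_aX'\big)_{a\le d},\ \sqrt{\kappa/b}\,X^\top X'\Big).$$
In the Euclidean norm on all entries, $\Psi(XX^\top)=\|\mathcal T(X,X)\|$. Applying $\|\mathcal M\|^2\le\kappa/b$ to each pair of columns shows that $\|\mathcal T(X,X')\|\le\sqrt{3\kappa/b}\,\|X\|_F\|X'\|_F$. For standard Gaussian $X$,
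$$\mathbb E\Psi(XX^\top)^2=2j(j+1)\|\mathcal M\|_F^2+2j\|\mathcal MI\|^2+\kappa j(b+j+1)\le4\eta j^3+4\kappa bj\le\frac{\Psi_0^2}{16}.$$
By Markov's inequality, the set of $X'$ with $\Psi(X'X'^\top)\le\Psi_0/2$ and $\|X'\|_F\le2\sqrt{bj}$ has Gaussian measure at least $1/2$. If $X$ is within Frobenius distance $r\triangleq\sqrt{\eta bj}/(20\kappa)$ of this set, then bilinearity gives
$$\Psi(XX^\top)\le\Psi_0/2+\sqrt{3\kappa/b}\cdot5\sqrt{bj}\cdot r\le\Psi_0.$$
The claim follows from Lemma 3(1). $\square$

*Proof of Lemma 10.* We first prove that, for $C/2\le j\le2b/C$ and tests of size $\epsilon bjL$,
$$P(0)\le8e^{16\kappa}\sqrt{P(-1)P(1)}+e^{-\epsilon bjL}.\tag{5}$$
Write $Bh=\sum_\ell\mathcal M_\ell H_\ell$. By the definition of $h$,
$$\|\mathcal M_\ell\|^2\le\frac\kappa b,\qquad\sum_\ell\|\mathcal M_\ell\|_F^2\le\kappa\epsilon jL,\qquad\sum_\ell\|\mathcal M_\ell^*\zeta\|_F^2\le\frac\kappa b\|B^\top\zeta\|^2.$$
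Call block $\ell$ *good* if $\mathcal M_\ell$ satisfies (2) and the event $\mathcal E$ of Lemma 12 holds for $(\mathcal M_\ell,H_\ell,\zeta)$.

By Lemma 3(1), we have $\|B^\top\zeta\|\le3\sqrt{\epsilon bjL}$ except with probability $e^{-2\epsilon bjL}$. In that case
$$\sum_\ell\big(\|\mathcal M_\ell\|_F^2+\|\mathcal M_\ell^*\zeta\|_F^2\big)\le10\kappa\epsilon jL\le\eta jL/4,$$
so at most $L/4$ blocks violate (2) or the first condition of $\mathcal E$. The matrices $H_\ell$ are independent under $\mathcal D_0$. By Lemma 13, the probability that more than $L/4$ blocks satisfy (2) but violate the second condition is at most $2^L\exp(-\eta bjL/(3200\kappa^2))\le e^{-2\epsilon bjL}$. So at least half of the blocks are good except with probability $e^{-\epsilon bjL}$, and
$$P(0)\le\frac2L\sum_\ell\mathbb E\big[g(Bh+\zeta)\mathbf 1_{\ell\text{ is good}}\big]+e^{-\epsilon bjL}.$$
In the $\ell$th term we condition on the other blocks, which only translates $g$, and apply Lemma 12. Averaging over the other blocks and over $\ell$ by Cauchy–Schwarz proves (5).

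Now let $\phi$ have size $\epsilon bjL/2$, and set $\widetilde P(\tau)\triangleq P(\tau)+e^{-\epsilon bjL/2}$. We claim that
$$\widetilde P(\tau)\le K\sqrt{\widetilde P(\tau-1)\widetilde P(\tau+1)}\qquad\text{for }|\tau|<t.$$
For $\tau=0$ this follows from (5). If $\tau\ne0$, then $L=1$, and it follows from (5) with $j+\tau\in[j/2,2j]$ in place of $j$. Hence the sequence $\ln\widetilde P(\tau)+\tau^2\ln K$ is convex on $\{-t,\ldots,t\}$. This gives $\widetilde P(0)\le K^{t^2}\big(\widetilde P(-t)\widetilde P(t)\big)^{1/2}$, and the AM–GM inequality completes the proof. $\square$

### 3.3 FROM PROTOCOLS TO GAUSSIAN TESTS

We divide the weights (1) among $T+1$ players, where $T\triangleq d\sigma^2=d^7$. Players $1,\ldots,T$ receive independent uniform vectors $a_i\in\{0,1\}^d$, and player $0$ receives $a_0\triangleq w-\sum_{i\ge1}a_i$. In a *protocol of cost $c$*, the players write on a shared blackboard according to a fixed schedule, with any number of rounds. *Each* player writes $c$ bits in total, and the transcript determines whether the protocol accepts.

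**Lemma 14.** *Consider a deterministic protocol of cost $c$, where $1\le c\le d/2$, and let $\mathrm{acc}(h)$ be its acceptance probability given $h$. There is a non-negative combination $\Phi$ of Gaussian tests of size $O(c)$, with coefficients summing to at most $2^c$, such that for every $h$*
$$\mathrm{acc}(h)\le2\Phi(h)+2^{1-c}\qquad\text{and}\qquad\Phi(h)\le2\,\mathrm{acc}(h)+2^{-c}.$$

The proof uses a central limit theorem with multiplicative error, which we obtain by Cramér's method of exponential tilting. Recall that $d$ is sufficiently large and $\sigma=d^3$.

**Lemma 15.** *Let $Z=\sigma\zeta+\sum_{i=1}^TY_i$, where $\zeta\sim\mathcal N(0,I_d)$, each $Y_i$ has mean zero and $\|Y_i\|\le\sqrt d$, and all terms are independent. Let $\Sigma$ be the covariance of $Z$, and let $Z'\sim\mathcal N(0,\Sigma)$. For every measurable set $E$, we have $\mathbb P(Z\in E)\le2\,\mathbb P(Z'\in E)+e^{-d}$, and the same holds with $Z$ and $Z'$ exchanged.*

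*Proof.* Let $\Sigma_i$ be the covariance of $Y_i$. For $\omega\in\mathbb C^d$ with $\|\omega\|\le2d^{-2}$, we have $|\omega^\top Y_i|\le2d^{-3/2}$. Taylor expansion gives $\ln\mathbb Ee^{\omega^\top Y_i}=\frac12\omega^\top\Sigma_i\omega+O(d^{-3/2})\,\bar\omega^\top\Sigma_i\omega$. Therefore
$$\varphi(\omega)\triangleq\mathbb Ee^{\omega^\top Z}=\exp\big(\tfrac12\omega^\top\Sigma\omega+\mathrm{err}(\omega)\big),\qquad|\mathrm{err}(\omega)|=O(d^{-3/2})\,\bar\omega^\top\Sigma\omega.\tag{6}$$
Since $\Sigma\succeq\sigma^2I$, a real $\theta$ with $\theta^\top\Sigma\theta\le100d$ satisfies $\|\theta\|\le d^{-2}$ and $\varphi(\theta)\le2e^{\theta^\top\Sigma\theta/2}$. Chernoff's bound then gives $\mathbb P(u^\top\Sigma^{-1/2}Z>5\sqrt d)\le2e^{-12.5d}$ for every unit vector $u$. Taking a union bound over a $1/2$-net of the sphere with at most $5^d$ points, we see that $Z$ lies in $\mathcal R\triangleq\{z:z^\top\Sigma^{-1}z\le100d\}$ except with probability $e^{-d}$. The same holds for $Z'$. It suffices to show that the two densities are within a factor of $2$ on $\mathcal R$.

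Fix $z\in\mathcal R$ and let $\theta=\Sigma^{-1}z$. By Fourier inversion, the ratio of the density of $Z$ to that of $Z'$ at $z$ equals
$$\frac{\int\varphi(\theta+\mathrm i\xi)\,e^{-\mathrm i\xi^\top z-\theta^\top\Sigma\theta/2}\,\mathrm d\xi}{\int e^{-\xi^\top\Sigma\xi/2}\,\mathrm d\xi}.$$
By (6), the region $\|\xi\|\le d^{-2}$ contributes $\mathbb E\big[e^{\mathrm{err}(\theta+\mathrm i\xi)}\mathbf 1_{\|\xi\|\le d^{-2}}\big]$, where $\xi\sim\mathcal N(0,\Sigma^{-1})$. The variable $\chi\triangleq\xi^\top\Sigma\xi$ is chi-squared with $d$ degrees of freedom. Inside the region we have $|\mathrm{err}|=O(d^{-3/2})(100d+\chi)$, and outside it we have $\chi>d^2$. So this contribution is $1+O(d^{-1/2})$.

In the remaining region we use $|\varphi(\theta+\mathrm i\xi)|\le\varphi(\theta)e^{-\sigma^2\|\xi\|^2/2}$ and $\Sigma\preceq(\sigma^2+Td)I\preceq2d^2\sigma^2I$. Its contribution has absolute value at most
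$$2\det(\Sigma/\sigma^2)^{1/2}\,\mathbb P(\chi>d^2)\le2\,(2d^2)^{d/2}\,2^{d/2}e^{-d^2/4}=o(1).$$
Hence the ratio lies in $[1/2,2]$. $\square$

*Proof of Lemma 14.* For a transcript $\pi$, let $F_i$ be the set of inputs of player $i$ that are consistent with that player's bits in $\pi$. The transcript occurs exactly when $a_i\in F_i$ for all $i\ge0$. Let $\alpha_i\triangleq|F_i|/2^d$ for $i\ge1$, and $\alpha(\pi)\triangleq\prod_{i\ge1}\alpha_i$.

Once the $c$ bits of player $0$ are fixed, the inputs $a_1,\ldots,a_T$ determine the transcript. Hence $\sum_\pi\alpha(\pi)\le2^c$. Call $\pi$ *rare* if $\alpha(\pi)<2^{-(T+2)c}$. There are $2^{(T+1)c}$ transcripts, so for every $h$ the rare ones have total probability at most $2^{-c}$.

Fix a transcript $\pi$ that is not rare, and condition on $a_i\in F_i$ for all $i\ge1$. These vectors remain independent. Since they are integral,
$$a_0=\Big\lfloor\sigma\mu\mathbf 1+\sigma h+\sigma\zeta-\sum_{i\ge1}a_i\Big\rfloor.$$
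Let $Z\triangleq\sigma\zeta-\sum_{i\ge1}(a_i-\mathbb Ea_i)$ under this conditioning, and let $\Sigma$ be its covariance. Then $\mathbb P(\pi\mid h)=\alpha(\pi)\,\mathbb P(\sigma h+Z\in E)$ for a set $E$ that does not depend on $h$. Replacing $Z$ by $Z'\sim\mathcal N(0,\Sigma)$ gives
$$\phi_\pi(h)\triangleq\mathbb P(\sigma h+Z'\in E)=\mathbb P\big(\sigma\Sigma^{-1/2}h+\zeta\in\Sigma^{-1/2}E\big).$$
This is a Gaussian test with $B=\sigma\Sigma^{-1/2}$, where $\|B\|\le1$ and $\|B\|_F^2=\sigma^2\,\mathrm{tr}(\Sigma^{-1})$.

To bound its size, choose an integer $r=O(c)$ with $2e^{-c_0r}\le2^{-8c-1}$. We may assume $r\le d$, since otherwise the size is at most $d=O(c)$. Let $\Pi$ project onto the bottom $r$ eigenvectors of $\Sigma$. As $\pi$ is not rare, at least $T/2$ players have $\alpha_i\ge2^{-4c}$. Fix one of them.

For independent uniform $a,a'\in\{0,1\}^d$, the quantity $2\|\Pi(a-a')\|^2$ is the quadratic form of a rank-$r$ projection in the sign vector $(2a-\mathbf 1,2a'-\mathbf 1)$. By Lemma 3(3), it exceeds $r/2$ with probability at least $1/2$ even after conditioning on $a,a'\in F_i$. Thus
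$$\mathrm{tr}\big(\Pi\,\mathrm{Cov}(a_i)\big)=\tfrac12\,\mathbb E\big[\|\Pi(a-a')\|^2\,\big|\,a,a'\in F_i\big]\ge r/16.$$
Summing over these players gives $\mathrm{tr}(\Pi\Sigma)\ge Tr/32$, so the $r$th smallest eigenvalue of $\Sigma$ is at least $T/32$. Therefore $\|B\|_F^2\le r+32d\sigma^2/T=O(c)$.

Finally, let $\Phi\triangleq\sum_\pi\alpha(\pi)\phi_\pi$, summed over the accepting transcripts that are not rare. Both inequalities follow by summing Lemma 15 with weights $\alpha(\pi)$, as $2^ce^{-d}\le2^{-c}$. $\square$

### 3.4 THE PROOF OF THEOREM 7

Call a protocol with public randomness *correct* if, for every typical outcome and every choice of $a_1,\ldots,a_T$, it gives the right answer with probability at least $3/5$. The right answer is to accept when $\tau=0$ and to reject when $\tau=\pm t$. We first show that a correct protocol has cost $\Omega(bjL/t^2)$.

A majority vote over $O(\log(1/\delta))=O(t^2)$ repetitions reduces the error on typical outcomes to $\delta$. By Lemma 8, the repeated protocol accepts with probability at least $1-2\delta$ under $\mathcal D_0$, and at most $2\delta$ under each of $\mathcal D_{\pm t}$.

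Suppose its cost is at most $c\triangleq\lfloor\epsilon'bjL\rfloor$, and pad it to cost exactly $c$. We choose the constant $\epsilon'>0$, depending only on $\beta$, so that $c\le d/2$, the tests in Lemma 14 have size at most $\epsilon bjL/2$, and $2^ce^{-\epsilon bjL/2}\le2^{-c}$. As $t^2\le j+1$ and $b\ge C^2$, we also have $2^{-c}\le\delta$. We apply Lemmas 14 and 10 for each value of the public randomness and take the average, which gives
$$1-2\delta\le2K^{t^2}\Big(2\big(4\delta+2^{-c}\big)+2^ce^{-\epsilon bjL/2}\Big)+2^{1-c}\le22K^{t^2}\delta+2\delta\le0.24.$$
This is a contradiction. Hence a correct protocol has cost $\Omega(bjL/t^2)=\Omega(bk/t^2)$.

Next, consider a streaming algorithm. Players $1,\ldots,T$ insert their vectors in turn, and then player $0$ applies $a_0$. For typical outcomes this is a valid stream. It has at most $(T+1)d\le n^{16}$ updates, and each weight first grows to at most $T$ and then moves directly to its positive final value. In every pass, each player runs the algorithm on their own updates and writes down the resulting memory state. The protocol accepts if the output differs from $k$ by less than $t/2$. It is correct by Lemma 8 and has cost $ps$, which proves the first statement.

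Finally, consider an algorithm making $q$ linear queries. We run it on $w+\zeta'$ for a fresh $\zeta'\sim\mathcal N(0,I_d)$. For a typical outcome, Lemma 8 applies to $w+\zeta'$ with probability $1-o(1)$. By Gram–Schmidt orthogonalisation we may assume that the queries are at most $d$ orthonormal vectors in $\mathbb R^d$. Given the earlier answers, the answer to a query $z$ then has law $\mathcal N(z^\top w,1)$.

To simulate this answer, each player announces $z^\top a_i$ to within $d^{-2}/(T+1)$, which takes $O(\log n)$ bits for typical outcomes. The players add a public standard Gaussian to the sum. The total variation error is at most $d^{-2}$ per query, and at most $1/d$ overall. We obtain a correct protocol of cost $O(q\log n)$, which proves the second statement. $\square$

**Remark 2.** *If self-loops are allowed and $\gamma$ may be an arbitrary inverse polynomial, the streaming bound $\Omega(bk/t^2)$ also holds when all updates are positive. Take $\mu=2T/\sigma$, so that $a_0$ is positive for typical outcomes, and give every vertex a loop of weight $\sigma\mu$. In the proof of Lemma 8 the loops remove the term $\mu$ from the bound on $\|E\|$, and $b$ replaces $b-1$ in the row sums and in $\gamma$. The other lemmas do not depend on $\mu$.*

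## 4 MATCHING ALGORITHMS

This section shows that the two steps of Anonymous (n.d.), used separately, meet the lower bounds. Both methods are known: see Hutchinson (1989) and Zhang et al. (2015) for the first, and Sun & Zanetti (2019) for sampling edges by degree. We include the short analyses needed in our model.

**Theorem 16.** *For $(\gamma,\beta)$-gapped graphs with $\gamma\ge n^{-O(1)}$, there are streaming algorithms with the following guarantees.*

1. *Given an upper bound $k$ on $k(G)$ and positive integers $t,r$, the first counts to accuracy $t$ with $\widetilde O(nr)$ bits and $O\big(\lceil k/(t^2r)\rceil\log n\big)$ passes.*
2. *The second counts exactly with $\widetilde O(n/\gamma^2)$ bits and one pass.*

*Proof.* The first algorithm spends one pass and $\widetilde O(n)$ bits on computing the degrees and the number $L$ of components (Ahn et al., 2012). The matrix $Y\triangleq N_G(I-N_G)/(2\gamma)$ has $k(G)-L$ eigenvalues in $[3/8,1]$, and its other eigenvalues lie in $[-1/3,1/3]$.

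Let $f(x)$ be the probability that the average of $\ell$ independent signs of mean $x$ exceeds $0.35$. For a suitable $\ell=O(\log n)$, this polynomial of degree at most $\ell$ is within $n^{-2}$ of $1$ on the first interval and of $0$ on the second. Hence $|\mathrm{tr}f(Y)-(k(G)-L)|\le1/n$. For a uniform sign vector $x$, the variable $x^\top f(Y)x$ has mean $\mathrm{tr}f(Y)$ and variance at most $2\|f(Y)\|_F^2=O(k)$. By Chebyshev's inequality, the average of $O(\lceil k/t^2\rceil)$ samples suffices.

A product with $N_G$ takes one pass, so one sample takes $O(\log n)$ passes. Since $\|Y\|\le1$ and both $1/\gamma$ and the coefficients of $f$ are $n^{O(1)}$, precision of $O(\log n)$ bits is enough. Computing $r$ samples at a time proves the first statement.

The second algorithm computes the degrees and draws, for each vertex $u$, $r$ independent neighbours $v$ with probability $A_G(u,v)/\deg(u)$. With the perfect $\ell_1$-sampler of Jayaram & Woodruff (2018), this takes one pass and poly-logarithmic space per sample, up to any inverse-polynomial total variation error. Order the vertices by degree. For each sample in which $u$ precedes $v$, add
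$$\frac1r\sqrt{\frac{\deg(u)}{\deg(v)}}\,\big(e_ue_v^\top+e_ve_u^\top\big)$$
to a matrix $\widehat N$. Then $\mathbb E\widehat N=N_G$, each term has norm at most $1/r$, and the second moments of the terms sum to at most $I/r$. For $r=O(\gamma^{-2}\log n)$, the matrix Bernstein inequality (Tropp, 2012) gives $\|\widehat N-N_G\|\le\gamma/5$ with high probability. In that case exactly $k(G)$ eigenvalues of $\widehat N$ exceed $3\gamma/4$. $\square$

For exact counting with parameters as in Theorem 7, the optimal value of $ps$ therefore lies between $\widetilde\Omega(k/\gamma^2)$ and $\widetilde O\big(n\min\{k,\gamma^{-2}\}\big)$. These bounds agree when $\gamma^{-2}=\widetilde\Omega(n)$ or $k=\widetilde\Omega(n)$, which are the two cases of Theorem 1. We leave open the intermediate range, and the corresponding question for simple unweighted graphs.

## REFERENCES

K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

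Y. Ai, W. Hu, Y. Li, and D. P. Woodruff. New characterizations in turnstile streams with applications. *CCC*, 2016.

Anonymous. Finding the number of clusters in a graph: A nearly-linear time algorithm. Manuscript, n.d.

A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 2023. arXiv:2108.06312.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

J. Ginibre. Rigorous lower bound on the compressibility of a classical system. *Physics Letters A*, 1967.

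R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

M. F. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Communications in Statistics*, 1989.

R. Jayaram and D. P. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.

Jiang, Liu, and Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

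M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

R. Shen, X. Zhu, P. Peng, and Z. Huang. Sublinear spectral clustering oracle with little memory. arXiv:2604.14981, 2026.

A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. arXiv:2410.20094, 2024.

H. Sun and L. Zanetti. Distributed graph clustering and sparsification. *ACM Transactions on Parallel Computing*, 2019.

W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. *STOC*, 2023. arXiv:2304.09281.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

U. von Luxburg. A tutorial on spectral clustering. *Statistics and Computing*, 2007.

Y. Zhang, M. J. Wainwright, and M. I. Jordan. Distributed estimation of generalized matrix rank: Efficient algorithms and lower bounds. *ICML*, 2015.
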